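# What a frozen cross-attention cannot see: sharp margin thresholds for query-only training

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-InCA adds a class to a model by learning one query and one output vector while its cross-attention layer stays frozen. We ask what freezing costs on token-separable data, where one of $T$ tokens in $\mathbb R^d$ carries the label with margin $\theta$ and the others are standard Gaussian. A layer trained for the task needs $\theta^2\sim2\log T$. For a fixed number $H\ge2$ of heads, we show that the best possible frozen layer needs $\theta^2\sim 2H\log T$ with an affine readout, and
$$\theta^2\sim H\log\frac{T^2}{\min(d,T)}$$
with an arbitrary readout. Above each threshold the error tends to zero. Below it the error tends to $1/2$, with no assumption on weight norms, temperature or precision. The second threshold is attained by an inner product that tests whether two heads favor the same token. We also show that a shared layer can serve $d$ tasks at no cost, but only $O(d)$ tasks from a larger random collection, even when it is trained on all of them.

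## 1 Introduction

A modular classifier should accept a new class without disturbing the old ones. Dukler et al. [1] achieve this with Open-InCA, an adapter that reads the tokens of a frozen backbone through multi-head cross-attention. Each class owns a query and an output vector. In *query-only training* these are the only parameters learned, so classes can be inserted and deleted independently.

This modularity has a measured cost. Over eight datasets, [1] reports a mean error of 9.1% when the layer is trained and 14.1% under query-only training. The theory in [1] does not account for such a gap. It shows that cross-attention can classify *token-separable* data, but it uses a single head. By the query collapse observation of the same paper, a single head with invertible projections loses no expressive power when frozen.

With $H$ heads the situation changes. Each head scores tokens within a fixed subspace of dimension $d/H$, which holds about a $1/H$ share of the squared norm of a new class direction. Together, however, the heads can span the whole space, and a readout can combine them in many ways. It can, for example, subtract two nearly identical heads and amplify the difference. We therefore ask: *is there a frozen layer for which query-only training retains the guarantee of a trained layer, and if not, how much is lost?*

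Our contributions are the following.

- We find the sharp margin threshold of the best frozen layer, for affine readouts and for arbitrary readouts (Theorem 4.1). When $d\ge T$, freezing multiplies the required squared margin by $H$ and by $H/2$, respectively.
- We give geometric conditions under which the entire output of a given layer is asymptotically independent of the label (Theorem 4.2).
- We show that the number of tasks that can share a layer without loss is of order $d$ (Corollary 4.3).

Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 states the results, Sec. 5 explains them, and Sec. 6 discusses their limits. Full proofs are in the Appendix.

## 2 Related works

**Attention on sparse tokens.** The advantage of attention over linear pooling is established in [1] and by Oymak et al. [2]. The closest result to ours is by Barnfield, Cui and Lu [3, Prop. 3]. In a closely related model, they show that one trainable full-rank head succeeds when $\liminf\theta/\sqrt{2\log T}>1$. This is the classical detection boundary for one shifted Gaussian among $T$. Our affine construction is theirs, applied inside one head. Single-location regression is studied in [4], and head specialization in trained low-rank layers in [5]. In these works the attention is fitted to the task, whereas we optimize over layers chosen before the task is known.

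**Low-rank heads and frozen weights.** Bhojanapalli et al. [6] identify head rank as a bottleneck. Amsel, Yehudai and Bruna [7] prove squared-error lower bounds for sums of low-rank heads on a nearest-neighbor task. They also show that a further layer can exploit voting among heads, an idea related to our agreement test. Wang et al. [8] construct datasets that prompt tuning cannot fit. Our negative results allow any computation after the layer and match the positive results in the leading constant.

**Exponential sums and couplings.** Our proofs use inequalities in the tradition of Turán's lemma [9]. Lemma B.2 includes a multivariate version of the pointwise Remez inequality of Borwein and Erdélyi [10], combined with a standard sample-compression argument. We also use Mineka's coupling [11] and the o-minimality of the real exponential field [12, 13].

## 3 Method

Throughout, $L=\log T$ and $|\cdot|$ is the Euclidean norm. We write $P_K$ for the orthogonal projection onto a subspace $K$.

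**Definition 1 (Gaussian token-separable task).** Let $w\in\mathbb R^d$ be a unit vector and $\theta>0$. A sample has a uniform label $y\in\{-1,1\}$ and $T$ tokens $x^1,\dots,x^T$. One token, at an arbitrary position, is the *separating token*
$$y\theta w+(I-ww^\top)g,\qquad g\sim N(0,I_d).$$
The other tokens are $N(0,I_d)$. These tokens, $g$ and $y$ are all independent.

Dividing by $\sqrt d$ gives the noise scale of [1] and the margin $c=\theta/\sqrt d$. The separating token then has norm $1+o(1)$ when $\theta^2=o(d)$.

**The layer.** For $a\in\mathbb R^d$ define the attention weights and the pooled token by
$$p_j(a)=\frac{e^{\langle a,x^j\rangle}}{\sum_{l}e^{\langle a,x^l\rangle}},\qquad v(a)=\sum_jp_j(a)x^j .$$
A layer has matrices $W_q^h,W_k^h,W_v^h\in\mathbb R^{(d/H)\times d}$ for $h\le H$, and an affine output map. On a query $q$ it returns
$$W_o\big[W_v^1v(a_1);\dots;W_v^Hv(a_H)\big]+b_o,\qquad a_h=(W_k^h)^\top W_q^hq .$$
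This is the query collapse of [1], applied to each head. The *key* $a_h$ lies in the row space $K_h$ of $W_k^h$, and $\dim K_h\le d/H$. The alignment of the layer with a task is measured by
$$\rho_1=\max_h|P_{K_h}w|,\qquad \rho_2=\max_{h,h'}|P_{K_h+K_{h'}}w| .$$

**Query-only training.** The layer is fixed. Knowing $w$ and $\theta$, we choose $m$ queries and a *readout*, which maps the $m$ outputs to a predicted label. Let $\mathrm{Err}_{\rm any}$ be the infimum of the misclassification probability over all queries and all measurable readouts. Define $\mathrm{Err}_{\rm aff}$ in the same way, with the readout restricted to the sign of an affine function.

**Definition 2 (Threshold).** A sequence $\theta_*=\theta_*(T)$ is *the threshold* for a class of readouts if both statements below hold for every $\varepsilon\in(0,1)$.

- *Positive.* There is a sequence of layers for which $\mathrm{Err}\to0$ whenever $\theta^2\ge(1+\varepsilon)\theta_*^2$.
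- *Negative.* For every sequence of layers, $\mathrm{Err}\to1/2$ whenever $\theta^2\le(1-\varepsilon)\theta_*^2$.

The layers do not depend on $w$. Convergence is uniform over all $w$ outside a set of spherical measure $o(1)$.

## 4 Results

**Theorem 4.1 (The cost of freezing).** *Fix $H\ge2$ and $m\ge1$. Let $T\to\infty$, and let $d=d(T)\to\infty$ through multiples of $H$. The thresholds for affine and arbitrary readouts are given by*
$$\theta_{\rm aff}^2=2H\log T,\qquad \theta_{\rm any}^2=H\log\frac{T^2}{\min(d,T)} .$$
*The positive statements need only one query and the sign of a polynomial of degree at most two.*

The theorem compares with a trained layer as follows.

| Layer | Readout | Critical value of $\theta^2/\log T$ |
|---|---|---|
| Trained for the task (known) | affine or arbitrary | $2$ |
| Frozen | affine | $2H$ |
| Frozen, $d=T^{\delta}$ with $0<\delta\le1$ | arbitrary | $(2-\delta)H$ |
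| Frozen, $d\ge T$ | arbitrary | $H$ |

When $d\ge T$, two heads can thus be frozen at no cost, provided the readout is nonlinear. With three or more heads no readout recovers the trained threshold. A bounded number of extra queries does not help.

The negative statements follow from a result about each individual layer and task.

**Theorem 4.2 (Blindness).** *Fix $H,m\ge1$, $R>0$ and $\varepsilon\in(0,1)$. Consider any sequence of dimensions, layers and tasks with $T\to\infty$ and $\theta\le R\sqrt L$.*

*(a) If $\theta^2\rho_1^2\le(2-\varepsilon)L$, then $\mathrm{Err}_{\rm aff}\to1/2$.*

*(b) If $\theta^2\rho_2^2\le(2-\varepsilon)L$, then $\mathrm{Err}_{\rm any}\to1/2$.*

*(c) If $\theta^2\rho_1^2\le(2-\varepsilon)L-\log d$, then $\mathrm{Err}_{\rm any}\to1/2$.*

*These conclusions hold even if the readout receives the full vectors $v(a)\in\mathbb R^d$ for all $mH$ keys.*

Theorem 4.2 allows the layer to depend on the task, so it also applies to layers trained on many tasks at once.

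**Corollary 4.3 (Capacity of a shared layer).** *In the setting of Theorem 4.1, fix $\varepsilon\in(0,1)$ and consider tasks with directions $w_1,\dots,w_J$.*

*(a) If $J\le d$, some layer has $\mathrm{Err}_{\rm aff}\to0$ on every task whenever $\theta^2\ge(2+\varepsilon)\log T$.*

*(b) Let the directions be independent and uniform, with $\log J=o(d)$. With probability tending to one, every layer obeys both negative statements of Theorem 4.1 on all but $O_{H,\varepsilon}(d)$ of the tasks. This includes layers chosen after seeing the directions.*

**The Open-InCA head.** The prediction in [1] is the sign of $\langle W,\mathrm{LN}(z)\rangle$, where $z$ is the layer output and LN is LayerNorm. If LN has no additive shift, this is an affine readout, and its threshold is exactly $\theta_{\rm aff}$ (Appendix A). If a shift is allowed, the critical margin lies between $\theta_{\rm any}$ and $\theta_{\rm aff}$. These differ by a factor of at most $\sqrt2$.

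## 5 Analysis

This section gives the intuition behind the proofs.

**Why two heads help.** In each head the separating token has score about $\theta/\sqrt H$, while the largest noise score is about $\sqrt{2L}$. Comparing the two gives $\theta_{\rm aff}$.

Now let two heads share their value matrix. The value coordinates unrelated to the task give each token a random signature. The inner product of the two outputs therefore estimates $\sum_jp_j(a_1)p_j(a_2)$. This sum scores tokens along $a_1+a_2$, which holds a $2/H$ share of the task direction. The estimate has noise proportional to $d^{-1/2}$, which is how $d$ enters the threshold.

**Why a third head does not.** The signatures are Gaussian, so their pooled values depend on the attention weights only through pairwise inner products. The law of the output is thus determined by finitely many sums of exponential polynomials over the tokens, with frequencies $a_i$ and $a_i+a_l$.

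**Why cancellations do not help.** A small attention weight does not make a token invisible, because the readout may amplify it. We instead show that the separating token can be replaced by its counterpart of the opposite label while all these sums stay *exactly* the same. The difference is absorbed by moving a bounded number of noise tokens, in a way that preserves their distribution.

## 6 Discussion

On Gaussian token-separable data, the expressive cost of query-only training comes from splitting the layer into heads. A single full-rank head avoids that cost. With several heads and $d\ge T$, shared values and one product in the readout halve the required squared margin, and no readout does better.

Our results concern the best achievable population error as $T\to\infty$, with $H$ and $m$ fixed. They do not address optimization, and they do not establish that this mechanism causes the gap measured in [1]. We leave open the case of growing $H$ and the exact constant for LayerNorm with a shift.

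# Appendix

We use three known facts.

**(F1) Concentration on the sphere.** If $P$ is an orthogonal projection of rank $j$ and $w$ is a uniform unit vector, then
$$\mathbb P\big(\,\big||Pw|^2-j/d\big|>t\big)\le2e^{-c_0dt^2}$$
for an absolute constant $c_0>0$.

**(F2) Moments of sums [14].** For independent centered $X_j$ and $1\le p\le2$, we have $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$.

**(F3) Uniform finiteness [12; 13, Ch. 3].** Let $X\subset\mathbb R^p\times\mathbb R$ be defined by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$. There is a $C$ such that every fiber $\{t:(z,t)\in X\}$ is a union of at most $C$ points and intervals.

## A Positive results

Let $K_1,\dots,K_H$ be the coordinate blocks of $\mathbb R^d$. Let $W_q^h$ and $W_k^h$ both select block $h$, so that one query can produce any keys $a_h\in K_h$. Let every $W_v^h$ select block 1, and take $W_o=I$ and $b_o=0$.

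By (F1), all $w$ outside a set of measure $o(1)$ satisfy $\big||P_{K_h}w|^2-1/H\big|\le d^{-1/4}$ for $h=1,2$. Take any sequence of such $w$. It suffices to prove that the error tends to zero along subsequences on which
$$\theta/\sqrt{HL}\to\mu\in(0,\infty],\qquad \log\min(d,T)/L\to\delta\in[0,1].$$
The hypothesis gives $\mu^2>2$ in the affine case and $\mu^2>2-\delta$ in the general case.

Put $e_h=P_{K_h}w/|P_{K_h}w|$ and $s_{hj}=\langle e_h,x^j\rangle$ for $h=1,2$. On noise tokens these scores are independent standard normals. On the separating token they equal $y\theta|P_{K_h}w|+O_P(1)$.

### Positive result for the affine readout

Suppose $\mu^2>2$, and take $a_1=Le_1$. We have
$$L\sum_jp_j(a_1)s_{1j}+\mathrm{entropy}(p(a_1))=\log\sum_je^{Ls_{1j}}\ge L\max_js_{1j}.$$
The entropy is at most $L$, so $\langle e_1,v(a_1)\rangle$ is within 1 of $\max_js_{1j}$.

With probability tending to one, all noise scores $s_{1j}$ are below $\sqrt{2L}$. With probability tending to one, the separating score exceeds $\sqrt{2L}+1$ if $y=1$ and is negative if $y=-1$. Hence $\mathrm{sign}\big(\langle e_1,v(a_1)\rangle-\sqrt{2L}\big)$ has vanishing error.

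The Open-InCA head can realize this rule. Take unit LayerNorm gains and no shift. Choose $W_o,b_o$ so that $z=(W_v^1v(a_1),0,\dots,0,1)$. Let $W$ equal $e_1$ on the first block and $-\sqrt{2L}$ in the last coordinate, and use one remaining coordinate to make its entries sum to zero. Then $\langle W,\mathrm{LN}(z)\rangle$ is a positive multiple of $\langle e_1,v(a_1)\rangle-\sqrt{2L}$.

### Positive result for the quadratic readout

It remains to treat $2-\delta<\mu^2\le2$, which implies $\mu>1$. Set
$$\lambda=\tfrac12\mu\sqrt L,\qquad a_h=\lambda e_h,\qquad Y_{hj}=e^{\lambda s_{hj}-\lambda^2/2},\qquad \sigma=\tfrac34\mu^2-1 .$$
On noise tokens, $\mathbb EY_{hj}^p=T^{\mu^2p(p-1)/8}$. On the separating token, $Y_{hj}=T^{3\mu^2/8+o_P(1)}$ if $y=1$. If $y=-1$, it is at most 1 with probability tending to one.

Let $G_{hh'}=\sum_jp_j(a_h)p_j(a_{h'})$. With bars denoting averages over all tokens,
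$$TG_{hh'}=\overline{Y_hY_{h'}}\big/\big(\overline{Y_h}\;\overline{Y_{h'}}\big).$$

*Denominators.* Chebyshev's inequality, together with $3\mu^2/8-1\le\mu^2/8-1/2$, gives
$$|\overline{Y_h}-1|\le T^{\mu^2/8-1/2+o_P(1)}=o_P(1).\tag{1}$$

*Numerator.* Apply (F2) with $p=2/\mu\in(1,2)$. The noise tokens contribute to $\overline{Y_1Y_2}$ the amount
$$1+O_P\big(T^{1/p-1+\mu^2(p-1)/4}\big)=1+O_P\big(T^{\mu-1-\mu^2/4}\big).\tag{2}$$
The separating token contributes $T^{\sigma+o_P(1)}$ if $y=1$, and $O_P(1/T)$ if $y=-1$.

*Estimating $G_{12}$.* The subspace $F=K_1\cap e_1^\perp$ is orthogonal to $w$, $e_1$ and $e_2$. The vectors $P_Fx^j$ are therefore independent standard Gaussians in $F$, independent of the label and the scores. The readout can compute
$$Q=\langle P_Fv(a_1),P_Fv(a_2)\rangle/\dim F .$$
Given the scores, $Q$ has mean $G_{12}$ and variance at most $2G_{11}G_{22}/\dim F$. Markov's inequality and $\sigma\le\mu^2/4$ give $TG_{hh}\le T^{\mu^2/4+o_P(1)}$. Since $\dim F\ge T^{\delta-o(1)}$,
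$$T|Q-G_{12}|\le T^{\mu^2/4-\delta/2+o_P(1)}.\tag{3}$$

The number $\sigma$ exceeds the exponents in (1), (2) and (3) by
$$\tfrac58\mu^2-\tfrac12,\qquad \mu^2-\mu,\qquad \tfrac12(\mu^2-2+\delta),$$
respectively. All three gaps are positive. Let $c$ be the smallest. Then $TQ-1=T^{\sigma+o_P(1)}$ if $y=1$, while $|TQ-1|\le T^{\sigma-c+o_P(1)}$ if $y=-1$. Predicting $y=1$ exactly when $TQ-1>T^{\sigma-c/2}$ has vanishing error. ∎

## B Exponential polynomials

Fix integers $n,r\ge1$ and reals $0<s<1\le R$. Let $A\subset\mathbb R^n$ be a nonempty set of at most $r$ *frequencies*. Let $\phi_A(x)$ be the vector of the functions
$$e^{\langle a,x\rangle},\qquad x_ie^{\langle a,x\rangle}\qquad(a\in A,\ i\le n),$$
and let $V_A$ be their span. This space is closed under translation and differentiation. Let $B(t)$ be the closed centered ball of radius $t$, and put
$$\Omega_A(s,R)=\{x\in B(R):|\langle a,x\rangle|\le s|a|\text{ for all }a\in A\}.$$
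This set is convex and contains $B(s)$. We abbreviate it to $\Omega$, and we write $\tau_uf=f(\cdot+u)$.

**Every constant in this section is independent of $A$.** This uniformity is what covers hard attention and nearly identical heads.

**Lemma B.1 (Extrapolation).** *For each $s'>s$ there is a $C$ such that $\sup_\Omega|f|\le C\sup_{B(s')}|f|$ for all $f\in V_A$.*

*Proof.* Choose an integer $\ell\ge2r$ with $2rR/\ell\le s'-s$, and fix $x\in\Omega$. For $a\in A$, let $x_a$ be the projection of $x$ onto $\mathbb Ra$. Then $|x_a|\le s$.

Put $z=\tau_{x/\ell}$ and $z_a=\tau_{x_a/\ell}$. Since $x-x_a\perp a$, the operator $(z-z_a)^2$ annihilates the product of $e^{\langle a,\cdot\rangle}$ with any affine function. List each $z_a$ twice, as $z_1,\dots,z_p$ with $p=2|A|$. Then $\prod_{l\le p}(z-z_l)$ annihilates $V_A$.

Newton's interpolation formula for the polynomial $z^\ell$ at the nodes $z_1,\dots,z_p$ therefore gives, as operators on $V_A$,
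$$\tau_x=z^\ell=\sum_{i=0}^{p-1}\mathsf h_{\ell-i}(z_1,\dots,z_{i+1})\prod_{l\le i}(z-z_l).$$
Here $\mathsf h_j$ is the sum of all monomials of degree $j$ in its arguments.

Every monomial on the right has total degree $\ell$, and degree less than $2r$ in $z$. It is thus a translation by a vector of norm at most $s+2rR/\ell\le s'$. The absolute values of the coefficients sum to at most $\sum_i\binom\ell i2^i\le3^\ell$. Apply the identity to $f$ and evaluate at $0$. ∎

**Lemma B.2 (Random norming sets).** *There are $b$ and $C$ with the following property. If $U_1,\dots,U_b$ are independent and uniform in $B(1)$, then with probability at least $1/2$,*
$$\sup_\Omega|f|\le C\max_i|f(U_i)|\qquad\text{for all }f\in V_A.\tag{4}$$

*Proof.* Put $s'=(1+s)/2$, $t=(1-s')/(2r)$ and $\beta=t^n/(8r)$.

*Step 1: from most points to all points.* For any $u\in\mathbb R^n$, the operator
$$\prod_{a\in A}(\tau_u-e^{\langle a,u\rangle})^2=\sum_{j=0}^{2|A|}c_j\tau_{ju}$$
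annihilates $V_A$. Dividing by a coefficient of largest absolute value and translating gives
$$|f(x)|\le\sum_{0<|j|\le2r}|f(x+ju)| .$$
Suppose $|f|\le\kappa$ on $B(1)$ outside a set of relative volume at most $\beta$. Fix $x\in B(s')$ and draw $u$ uniformly from $B(t)$. Each of the $4r$ points $x+ju$ lies in $B(1)$, and falls in the exceptional set with probability at most $\beta t^{-n}=1/(8r)$. For some $u$, none of them does. Hence $\sup_{B(s')}|f|\le4r\kappa$.

*Step 2: from a sample to most points.* Let $M=r(n+1)$. For $I\subset\{1,\dots,b\}$ put
$$\mathcal Z_I=\Big\{\sum_{i\in I}c_i\phi_A(U_i):|c_i|\le1\Big\}.$$
Call $I$ *bad* if $\{x\in B(1):\phi_A(x)\notin\mathcal Z_I\}$ has relative volume greater than $\beta$. For fixed $I$ with $|I|\le M$, the probability that $I$ is bad while $\mathcal Z_I$ contains every $\phi_A(U_j)$ is at most $(1-\beta)^{b-M}$. Choose $b$ with $(b+1)^M(1-\beta)^{b-M}\le1/2$.

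Among the sample vectors $\phi_A(U_i)$, choose a basis of their span with maximal volume, and let $I$ index it. By Cramer's rule, $\mathcal Z_I$ contains every sample vector. By the union bound, this $I$ is not bad with probability at least $1/2$.

In that event, every $f\in V_A$ satisfies $|f|\le M\max_i|f(U_i)|$ outside a set of relative volume at most $\beta$. Step 1 and Lemma B.1 now give (4). ∎

**Lemma B.3 (Absorbing a token).** *For every $\eta>0$ there is an $N$ such that, for all $A$ and all $x\in\Omega$,*
$$d_{\rm TV}\Big(\phi_A(x)+\sum_{i\le N}\phi_A(U_i),\ \ \phi_A(0)+\sum_{i\le N}\phi_A(U_i)\Big)\le\eta ,$$
*where the $U_i$ are independent and uniform in $B(1)$.*

*Proof.* Let $\phi:\mathbb R^n\to\mathbb R^M$ list a maximal set of coordinates of $\phi_A$ that are linearly independent modulo constants. The other coordinates are affine functions of these, and both sums have $N+1$ terms. It therefore suffices to treat $\phi$.

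Put $u=\phi(x)-\phi(0)$. With $b$ from Lemma B.2, let $D=bn$ and define
$$\Psi(t)=\sum_{i\le b}\phi(t_i),\qquad t\in B(1)^b\subset\mathbb R^D .$$
Probabilities below refer to uniform $t$.

*Step 1: the derivative of $\Psi$ reaches $u$.* Suppose $t_1,\dots,t_b$ satisfy (4). For $c\in\mathbb R^M$, apply (4) to the partial derivatives of $f=\langle c,\phi\rangle$. Integrating along the segment from $0$ to $x$ gives
$$|\langle c,u\rangle|\le\sqrt nR\,\max_i\sup_\Omega|\partial_if|\le C_1\|\Psi'(t)^\top c\|_\infty .$$
If $\Psi'(t)^\top c=0$, then $f$ is constant on $\Omega$. By analyticity it is constant everywhere, so $c=0$. Thus $\Psi'(t)$ has rank $M$. By duality, $u=\Psi'(t)\omega$ for some $\omega$ with $\|\omega\|_1\le C_1$.

Choose $M$ columns of $\Psi'(t)$ with maximal absolute determinant. By Cramer's rule, $u$ is a combination of these columns with coefficients bounded by $C_1$.

There are at most $2^D$ choices of columns. Hence for one fixed choice, with submatrix $\Lambda(t)$, the set
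$$\mathcal A=\{t\in B(1)^b:\det\Lambda(t)\ne0,\ \|\Lambda(t)^{-1}u\|_\infty\le C_1\}$$
has probability at least $2^{-D-1}$. Let $\chi(t)$ equal $\Lambda(t)^{-1}u$ in the chosen coordinates and zero in the others. This vector field is smooth where $\det\Lambda\neq0$, and it satisfies $\Psi'\chi=u$.

For one sign $\varsigma\in\{-1,1\}$, the set $\mathcal A_0=\{t\in\mathcal A:\operatorname{div}(\varsigma\chi)\ge0\}$ has probability at least $2^{-D-2}$.

*Step 2: $\mathcal A_0$ has a thick interior.* For $\kappa>0$ and $l=1,\dots,D$ define
$$\mathcal A_l=\{t:t+[-\kappa,\kappa]\mathbf e_l\subset\mathcal A_{l-1}\},$$
where $\mathbf e_l$ is the $l$th coordinate vector. These sets are defined by formulas as in (F3), with $A,u,C_1,\kappa$ as parameters. The formulas come from a finite list depending only on $n,r,b$.

Each line parallel to $\mathbf e_l$ therefore meets $\mathcal A_{l-1}$ in a bounded number of points and intervals. Passing to $\mathcal A_l$ removes length at most $2\kappa$ from each of them. By Fubini's theorem, $\mathbb P(\mathcal A_0\setminus\mathcal A_D)\le C_2\kappa$. Fix a constant $\kappa$ with $C_2\kappa\le2^{-D-3}$. Then $\mathbb P(\mathcal A_D)\ge2^{-D-3}$, and $t+[-\kappa,\kappa]^D\subset\mathcal A_0$ for every $t\in\mathcal A_D$.

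*Step 3: overlap.* Fix an integer $\ell>C_1/\kappa$. Starting in $\mathcal A_D$, follow the flow of $\varsigma\chi$ for time $1/\ell$. The trajectory stays in $\mathcal A_0$, and $\Psi$ changes by exactly $\varsigma u/\ell$.

The flow map is injective, and its Jacobian is at least 1 by Liouville's formula. It thus sends Lebesgue measure on $\mathcal A_D$ to a measure dominated by Lebesgue measure on $B(1)^b$. Push both measures forward by $\Psi$. We obtain a measure $\nu$ of mass at least $2^{-D-3}$ such that $\nu$ and its translate by $u/\ell$ are both dominated by the law of $\Psi$.

*Step 4: summing independent copies.* The average of $\nu$ and its translate is also dominated by the law of $\Psi$. We can therefore generate $\Psi$ as a mixture. With probability at least $2^{-D-3}$ it equals $Y+\epsilon u/\ell$, where $\epsilon$ is a fair $0/1$ coin independent of $Y$.

Take $N$ to be a multiple of $b$. Then $\sum_{i\le N}\phi(U_i)$ is a sum of $N/b$ independent copies of $\Psi$. Condition on everything except the coins, and let $K$ be their number. Translation by $u$ amounts to shifting a $\mathrm{Bin}(K,1/2)$ variable by $\ell$. This changes its law by at most $\ell/\sqrt{K+1}$ in total variation.

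Finally, $K$ stochastically dominates $\mathrm{Bin}(N/b,2^{-D-3})$. Hence $\mathbb E[\ell/\sqrt{K+1}]\le\eta$ for large $N$, uniformly in $A$ and $x$. ∎

A dilation of $\mathbb R^n$ only rescales the frequencies and the coordinates of $\phi_A$. For every $\lambda>0$, Lemmas B.2 and B.3 therefore hold with the same constants for the ball $B(\lambda)$ and the set $\Omega_A(\lambda s,\lambda R)$.

## C Negative results

### Proof of Theorem 4.2

Fix any sequence of queries and readouts, and let $a_1,\dots,a_k$ be the $k=mH$ keys. It suffices to show that the laws of the prediction under the two labels become close in total variation. We may pass to subsequences.

**Reduction to bounded dimension.** Let $E$ be the span of $w$ and the keys. In case (a) the readout is the sign of $\sum_i\langle u_i,v(a_i)\rangle$ plus a constant, and we include the $u_i$ in $E$ as well. We may assume that $n=\dim E\le2k+1$ is constant.

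Write $x^j=\xi^j+\zeta^j$ with $\xi^j\in E$ and $\zeta^j\in E^\perp$. Since $w\in E$, the $\zeta^j$ are independent standard Gaussians, independent of the label and of all the $\xi^j$. Put $Z_i=\sum_je^{\langle a_i,\xi^j\rangle}$. Then
$$P_Ev(a_i)=Z_i^{-1}\sum_je^{\langle a_i,\xi^j\rangle}\xi^j.\tag{5}$$
Given the $\xi^j$, the coordinates of $(v(a_1),\dots,v(a_k))$ along $E^\perp$ form $d-n$ independent $N(0,G)$ vectors in $\mathbb R^k$, where
$$G_{il}=\frac{\Gamma_{il}}{Z_iZ_l},\qquad \Gamma_{il}=\sum_je^{\langle a_i+a_l,\xi^j\rangle}.\tag{6}$$

In cases (a) and (c), let $A=\{a_i\}_i$ and $\rho=\rho_1$. In case (b), let $A=\{a_i\}_i\cup\{a_i+a_l\}_{i,l}$ and $\rho=\rho_2$. In all cases $|\langle a,w\rangle|\le\rho|a|$ for every $a\in A$. Define
$$S=\sum_j\phi_A(\xi^j).$$

**Coupling the two labels.** In case (c) we may assume $\log d/L\to\delta\in[0,2-\varepsilon]$. In the other cases set $\delta=0$. Define $0<\alpha_1<\alpha_2<\alpha_3$ by
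$$\alpha_i^2=2-\delta-\varepsilon+i\varepsilon/4,$$
and let $R'=R+2$.

The $E$-component of the separating token is $\xi_\pm=\pm\theta w+g'$, where $g'$ is a standard Gaussian in $E\cap w^\perp$. We have $|g'|=O_P(1)$ and $\limsup\theta\rho/\sqrt L<\alpha_1$. So with probability tending to one,
$$\xi_+,\xi_-\in\Omega_A(\alpha_1\sqrt L,R'\sqrt L).\tag{7}$$

Let $\gamma=T^{-\alpha_3^2/2}$. On $B(\alpha_3\sqrt L)$, the standard Gaussian density of $E$ is at least $(2\pi)^{-n/2}\gamma$. For large $T$, the ball $B(\alpha_2\sqrt L)$ has volume at least $2(2\pi)^{n/2}$. The $E$-component of each noise token can thus be generated as a mixture:

- with probability $\gamma$ it is uniform in $B(\alpha_2\sqrt L)$ (type I);
- with probability $\gamma$ it is uniform in $B(\alpha_3\sqrt L)$ (type II);
- otherwise it is drawn from the remaining part of the Gaussian law.

Since $T\gamma=T^{\delta/2+\varepsilon/8}\to\infty$, there are at least $T\gamma/2$ tokens of each type with probability tending to one.

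Fix $\eta>0$. Take $N$ from Lemma B.3 for the ball $B(\alpha_2\sqrt L)$ and the set in (7). It does not depend on $T$.

Generate one sample of each label. Use the same $g'$, the same types and the same noise components $\xi^j$, except for the first $N$ tokens of type I. Condition on all this shared randomness. On the event (7), two applications of Lemma B.3 show that the conditional laws of $S^+$ and $S^-$ are within $2\eta$ in total variation.

Couple these sums maximally. Then, in each sample, draw the $N$ remaining tokens conditionally on that sample's sum. Each sample has the correct law, and
$$\mathbb P(S^+=S^-)\ge1-2\eta-o(1).\tag{8}$$

**Negative result for the affine readout.** In case (a), equation (5) shows that the prediction is a function of $S$. Since $\eta$ is arbitrary, (8) proves (a).

**Negative result for arbitrary readouts in any dimension.** In case (b), $S$ determines both (5) and (6). It therefore determines the conditional law of all the pooled tokens, and (8) proves (b).

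**Negative result for arbitrary readouts in small dimension.** In case (c), $S$ determines (5) and the $Z_i$, but not $\Gamma$. We show that $\Gamma^+$ and $\Gamma^-$ are too close to distinguish.

For $c\in\mathbb R^k$ let $f=\sum_ic_ie^{\langle a_i,\cdot\rangle}\in V_A$. Then $c^\top\Gamma c=\sum_jf(\xi^j)^2$. The two samples differ in at most $N+1$ tokens. On the event (7), all of these lie in $\Omega'=\Omega_A(\alpha_2\sqrt L,R'\sqrt L)$. Hence
$$|c^\top(\Gamma^+-\Gamma^-)c|\le(N+1)\sup_{\Omega'}f^2 .$$

Apply Lemma B.2 to the ball $B(\alpha_3\sqrt L)$ and the set $\Omega'$, and split the type II tokens into groups of size $b$. With probability tending to one, at least $T\gamma/(8b)$ groups satisfy (4). Then, for all $c$ at once,
$$c^\top\Gamma^+c\ge\frac{T\gamma}{8bC^2}\sup_{\Omega'}f^2 .$$
When also $S^+=S^-$, the $Z_i$ agree in the two samples. It follows that
$$(1-\kappa)G^+\preceq G^-\preceq(1+\kappa)G^+,\qquad \kappa=O\big(T^{-\delta/2-\varepsilon/8}\big).$$

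For $\kappa\le1/2$ the two matrices have the same range. Using $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the Kullback–Leibler divergence of $N(0,G^-)$ from $N(0,G^+)$ is at most $k\kappa^2/2$. For $d-n$ independent copies it is at most $dk\kappa^2/2=T^{-\varepsilon/4+o(1)}$.

By Pinsker's inequality and (8), the laws of the pooled tokens under the two labels are within $2\eta+o(1)$ in total variation. This proves (c). ∎

### Proof of Theorem 4.1

Appendix A proves the positive statements. For any layer, (F1) shows that all $w$ outside a set of measure $e^{-\Omega(d)}$ satisfy
$$\rho_1^2\le(1+\varepsilon)/H,\qquad \rho_2^2\le2(1+\varepsilon)/H.\tag{9}$$
Assume (9) and $\theta^2\le(1-\varepsilon)\theta_*^2$. Then $\theta\le\sqrt{2HL}$, and Theorem 4.2 applies in each case.

- For affine readouts, $\theta^2\rho_1^2\le2(1-\varepsilon^2)L$. Use (a).
- For arbitrary readouts with $d\ge T$, $\theta^2\rho_2^2\le2(1-\varepsilon^2)L$. Use (b).
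- For arbitrary readouts with $d<T$, $\theta^2\rho_1^2\le(1-\varepsilon^2)(2L-\log d)\le(2-\varepsilon^2)L-\log d$. Use (c).

Theorem 4.2 holds for every sequence, so the convergence is uniform over all layers and directions satisfying (9). ∎

### Proof of Corollary 4.3

(a) Assign at most $d/H$ tasks to each head. Let $W_q^h=W_k^h=W_v^h$ have orthonormal rows whose span contains the assigned directions, and let $W_o=I$. For task $i$, apply the affine construction of Appendix A in its head, with $w_i$ in place of $e_1$. The separating score is now exactly $y\theta$, so the error vanishes.

(b) Let $t=\varepsilon/(2H)$ and $j\in\{d/H,2d/H\}$. By the volume bound, the rank-$j$ projections have a $t$-net in operator norm of size at most $(1+2/t)^{d^2}$.

Fix a projection $P$ in the net and an integer $C$. By (F1), the probability that at least $Cd$ tasks satisfy $|Pw_i|^2>j/d+t$ is at most
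$$\big(2Je^{-c_0dt^2}\big)^{Cd}\le e^{-c_0Ct^2d^2/2}$$
for large $d$. Choose $C=C(H,\varepsilon)$ large enough for a union bound over both nets. With probability tending to one, every rank-$j$ projection then satisfies $|Pw_i|^2\le j/d+\varepsilon/H$ for all but $Cd$ tasks.

For any layer, apply this to subspaces of dimension $d/H$ containing each $K_h$, and of dimension $2d/H$ containing each $K_h+K_{h'}$. Condition (9) holds for all but $(H+H^2)Cd$ tasks. The proof of Theorem 4.1 applies to every task for which it holds. ∎
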